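# Dedekind Sums and Undecidability in Asynchronous Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies gradient play in quadratic games in which agent $j$ revises its action once every $p_j$ time steps. We ask which sets of periods can lead to convergence for small step sizes. For two agents with strongly convex costs, the convergent ratios $p_2/p_1$ are described by finitely many intervals and points, which can be computed. For three agents the answer is arithmetic. Given any polynomial inequality in the numerator, the denominator, and the higher Dedekind sums of $p_3/p_1$, we construct a game that diverges when $p_2=2p_1$ and the inequality fails, and converges otherwise. We then show that the Dedekind sums of a single fraction can carry arbitrarily many rational unknowns. Together with the recent solution of Hilbert's tenth problem over $\mathbb Q$, this proves that no algorithm decides whether a three-agent game converges for all update periods.

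## I. Introduction

Gradient play is a standard model of how competing agents reach a Nash equilibrium, and its synchronous version is well understood [1], [2]. In markets, however, each firm follows its own calendar. Wang, Yi, Zavlanos, and Johansson [3] showed that this can destroy convergence, and that a quasidominance condition rules out such failures. They analyze quadratic games by keeping only the number of updates that each agent makes in a time window. Their experiments use three firms with fixed update periods, such as $(7,5,3)$ and $(17,13,7)$.

In this paper, we fix the game and treat the periods as the unknown: *what can the set of convergent period vectors look like?* For small step sizes, one expects only the relative update frequencies to matter, and the set to be cut out by polynomial inequalities in the periods. This expectation turns out to be correct for two agents and false for three.

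We make three contributions. First, for two agents, we show that convergence can change only at finitely many period ratios (Theorem 1). Second, for three or more agents, we show that any polynomial inequality among Dedekind sums can be made the exact convergence criterion on the hyperplane $p_2=2p_1$ (Theorem 2). For instance, there is a game in which, if one agent updates weekly and another fortnightly, play converges exactly when the period of the third agent is a square modulo $7$. Third, we reduce the existence of rational zeros of polynomials to the existence of divergent periods in three-agent games (Theorem 3). Convergence for all periods is therefore decidable for two agents and undecidable for three.

The closest line of work replaces the schedule by constant learning rates. This leads to block $D$-stability [4], [5] and to the study of timescale separation in games [6], [7]. Theorem 1 is an elementary result in that spirit. Theorems 2 and 3 concern effects that constant rates cannot detect, since all the games that we construct have the same set of Hurwitz rate vectors. The effect of update order on the leading discretization error is studied in [8] for simultaneous and alternating updates. Our construction uses errors of arbitrarily high order.

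Linear systems with several update periods are classical in control [9], [10], and our calculation of aliased frequencies follows the usual method for multirate systems. For arbitrary update sequences, stability is not a semialgebraic property [11], and boundedness of arbitrary matrix products is undecidable [12]. Reachability for nonlinear replicator dynamics is undecidable as well [13]. In our setting the dynamics are linear, the step size tends to zero, and the whole schedule consists of three integers.

On the arithmetic side, we use special cases of Zagier's higher Dedekind sums [14]. The link between Dedekind sums and continued fractions is classical [15], [16], and Lemma 5 is a form of it. The three-agent undecidability statement uses the recent theorem of [17]; see also [18]. The reduction itself does not depend on that theorem.

Section II describes the model, and Section III treats two agents. Section IV presents the construction for three or more agents, and Section V derives undecidability. Examples and concluding remarks follow in Sections VI and VII.

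## II. Problem Definition

Consider $N$ agents with actions $x_j\in\mathbb R^{d_j}$ and costs
$$C_j(x)=\tfrac12x_j^\top J_{jj}x_j+\sum_{l\ne j}x_j^\top J_{jl}x_l .$$
The game is *rational* if the block matrix $J=(J_{jl})$ has rational entries.

**Assumption 1.** Each $J_{jj}$ is symmetric positive definite, and $J$ is nonsingular.

Each cost is thus strongly convex in the agent's own action, and the origin is the unique Nash equilibrium. Given positive integers $p=(p_1,\dots,p_N)$, the agents update according to
$$x_{j,t+1}=\begin{cases}x_{j,t}-\eta\nabla_jC_j(x_t),& p_j\mid t,\\ x_{j,t},&\text{otherwise.}\end{cases}\tag{1}$$
This is the first-order algorithm of [3] without constraints. It is partially asynchronous with window $B=\max_jp_j$.

Let $T$ be the least common multiple of the periods, and write $x_T=\Phi(\eta)x_0$. We call $p$ **convergent** if the spectral radius of $\Phi(\eta)$ is less than $1$ for all sufficiently small $\eta>0$. We call $p$ **divergent** if it exceeds $1$ for all sufficiently small $\eta>0$. In the first case every trajectory tends to the equilibrium, and in the second almost every trajectory is unbounded. The threshold on $\eta$ may depend on $p$.

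Multiplying all periods by one integer only inserts idle steps. Hence only the ratios $\tau_j=p_j/p_1$ matter. We write $\mathrm i$ for the imaginary unit.

## III. Convergent Periods in the Simple Case

### A. Update Frequencies

Let $D=\operatorname{diag}(p_1^{-1}I_{d_1},\dots,p_N^{-1}I_{d_N})$ and $n=T/p_1$. For small $\eta$, we call the eigenvalues of $(\eta n)^{-1}\log\Phi(\eta)$ the *exponents* of (1). The next lemma is the averaging argument of [3].

**Lemma 1.** As $\eta\to0$, the exponents tend to the eigenvalues of $-p_1DJ$. Hence $p$ is convergent if $-DJ$ is Hurwitz, and divergent if $-DJ$ has an eigenvalue with positive real part.

*Proof.* Agent $j$ updates $T/p_j$ times in $[0,T)$, so $\Phi(\eta)=I-\eta TDJ+O(\eta^2)$. Take logarithms and use continuity of eigenvalues. ∎

### B. Two Agents

**Theorem 1.** Let $N=2$ and let Assumption 1 hold. There are at most $d_1d_2$ numbers that divide $(0,\infty)$ into open intervals, on each of which the rational ratios $p_2/p_1$ are all convergent or all divergent. For rational games, it is decidable whether every period vector is convergent.

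*Proof.* Put $\chi(\sigma_1,\sigma_2)=\det(\operatorname{diag}(\sigma_1I,\sigma_2I)+J)$. We first show that $\chi(\sigma)$ and $\chi(-\sigma)$ are coprime.

Suppose that they share a factor $\varphi$, say of degree $e>0$ in $\sigma_1$. The leading coefficient of $\chi$ with respect to $\sigma_2$ is $\det(\sigma_1I+J_{11})$. Its degree $d_1$ is the full degree of $\chi$ in $\sigma_1$. Since degrees add in products, the leading coefficient of $\varphi$ with respect to $\sigma_2$ has degree $e$. It divides both $\det(\sigma_1I+J_{11})$ and $\det(-\sigma_1I+J_{11})$. This is impossible, because the first has only negative roots and the second only positive roots. The case of positive degree in $\sigma_2$ is symmetric.

By Bézout's theorem for bidegree $(d_1,d_2)$, the two polynomials have at most $2d_1d_2$ common zeros. Call $\tau>0$ critical if $\chi(\mathrm i\omega,\mathrm i\omega\tau)=0$ for some real $\omega$. Here $\omega\neq0$, since $J$ is nonsingular. Each critical number gives the two common zeros $\pm(\mathrm i\omega,\mathrm i\omega\tau)$, so there are at most $d_1d_2$ critical numbers.

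The eigenvalues of $-p_1DJ$ are the roots of $\theta\mapsto\chi(\theta,\tau_2\theta)$. None of them meets the imaginary axis between critical numbers, so Lemma 1 proves the first claim.

For a rational game, Tarski's decision procedure [19] decides whether a given $p$ is convergent. It also yields the critical numbers as algebraic numbers. It suffices to test each rational critical number and one rational point of each interval. ∎

## IV. Arithmetic in Asynchronous Games

With three agents, Lemma 1 can be inconclusive for infinitely many ratios. This section shows how rich the outcome can then be.

### A. Dedekind Sums

For coprime positive integers $a,b$ and $k\ge1$, define
$$s_k(a,b)=\sum_{l=1}^{b-1}\cot\frac{\pi l}{b}\,\cot^{2k-1}\frac{\pi al}{b}.$$
The classical Dedekind sum is $s_1(a,b)/(4b)$. Put $\operatorname{ct}(x)=(x+1)/(x-1)$, and let $\sum_\alpha$ denote summation over the $b$-th roots of unity other than $1$. Then
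$$s_k=(-1)^k\sum_\alpha \operatorname{ct}(\alpha)\operatorname{ct}(\alpha^a)^{2k-1}.\tag{2}$$
This sum is Galois invariant, and $b\operatorname{ct}(\alpha)$ is an algebraic integer because $\prod_\alpha(1-\alpha)=b$. Together with $|\cot(\pi l/b)|\le b$, this gives
$$b^{2k}s_k\in\mathbb Z,\qquad |s_k|\le b^{2k+1}.\tag{3}$$

For $j\ge3$, write $p_j/p_1=a_j/b_j$ in lowest terms. A *Dedekind polynomial* is a function $h(p)$ given by an integer polynomial in finitely many of the quantities $a_j$, $b_j$, and $s_k(a_j,b_j)$, where $j\ge3$ and $k\ge1$.

### B. Construction of the Games

**Nodes.** A node of agent $j$ is a coordinate $v$ of $x_j$ that contributes $\frac c2v^2-vu$ to $C_j$. Its curvature $c$ is a positive rational number. Its input $u$ is a rational linear form in the coordinates of the *other* agents. In a game made of nodes, every $J_{jj}$ is diagonal and positive definite.

**Filters.** A filter is a function $F(\sigma)=\sum_cr_c/(\sigma+c)$ with rational $r_c$ and finitely many positive rational $c$. An agent implements it by giving a common input to one node $v_c$ of each curvature $c$. The output is $\sum_cr_cv_c$. For an integer $m\ge1$, to be chosen later, we use
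$$\phi_c(\sigma)=\frac{(c+1/c)\sigma}{(\sigma+c)(\sigma+1/c)},\qquad L=\prod_{c=2}^{m+2}\phi_c,\qquad \tilde L=\prod_{c=m+3}^{2m+3}\phi_c,$$
$$\psi(\sigma)=\phi_2(\sigma/2),\qquad F_k(\sigma)=\prod_{c=1}^k\frac1{\sigma+c}.$$
These functions and $L\tilde L$ are filters, since they vanish at infinity and have simple negative rational poles. The identity $1/\phi_c=1+(\sigma+1/\sigma)/(c+1/c)$ shows that
$$\phi_c(\pm\mathrm i)=1,\qquad \phi_c'(\mathrm i)=-\frac{2}{c+1/c},\qquad |\phi_c(\sigma)|<1\ \text{ if }\operatorname{Re}\sigma\ge0,\ \sigma\ne\pm\mathrm i.\tag{4}$$

**Stages.** We use two kinds of stages.

- For $K\in\{L,\tilde L,L\tilde L\}$ and $j\ge2$, the stage $[K,F]_j$ is the filter $K$ of agent 1 followed by the filter $F$ of agent $j$.
- For $j\ge3$, the stage $M_j$ begins with the filter $L$ of agent 1, whose output we call $z$. Agent $j$ has a node $v$ with curvature $6$ and input $z-15v'+40v''$. Here $v'$ and $v''$ are nodes of agent 1 with curvatures $2$ and $3$, both with input $v$. The output of the stage is $v$.

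Every stage delivers its input to agent 1 and takes its output from another agent. Stages can therefore be connected in series.

**Circuits.** A circuit is a rational polynomial $P$ whose variables are stages. If $P$ has constant term $1$, we define a game $\mathcal G(P)$ as follows. For each monomial of $1-P$, connect fresh copies of its stages in series, in any order. Give all these chains the same input $u$. Let $u$ be the sum of their outputs, weighted by the coefficients of $1-P$. Finally, give each agent one extra node with zero input, so that no action space is empty.

We can now state the main result, which is proved in Appendix A.

**Theorem 2.** Let $N\ge3$ and let $h$ be a Dedekind polynomial. One can compute a rational $N$-agent game satisfying Assumption 1 in which $p$ is divergent if
$$p_2=2p_1\quad\text{and}\quad h(p)<0,$$
and convergent otherwise.

Synchronous play converges in all these games. Moreover, whatever $h$ is, $-DJ$ is Hurwitz exactly when $p_2\ne2p_1$. The Hurwitz test therefore reveals nothing about $h$.

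The mechanism has two parts. When $p_2=2p_1$, agents 1 and 2 sustain an oscillation that is undamped on average. The other agents sample it at their own update times, and the sampling errors contain Dedekind sums at high orders in $\eta$. A circuit cancels the lower orders and produces a signal of size $\eta^m$ whose sign records whether $h\ge0$. This signal perturbs an eigenvalue of multiplicity $m$. It moves the exponents by an amount of order $\eta$, which is enough to decide convergence.

## V. Undecidability for Three Agents

For $N=3$, Theorem 2 leaves only the fraction $p_3/p_1$ free. Its continued fraction can nevertheless be arbitrarily long. We show that, for each fixed length, the partial quotients are generically rational functions of $a$, $b$, and finitely many Dedekind sums. One fraction can then encode any number of unknowns.

We use the following result [17]: *no algorithm decides whether an integer polynomial has a rational zero, when the number of variables is part of the input.*

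**Theorem 3.** From a polynomial $f\in\mathbb Z[z_1,\dots,z_d]$, one can compute a rational three-agent game satisfying Assumption 1 with the following properties.

1. If $f$ has no rational zero, every period vector is convergent.
2. If $f$ has a rational zero, some period vector is divergent.

Consequently, no algorithm decides whether all period vectors of a rational three-agent game are convergent.

Appendix B contains the proof. Since each single $p$ can be tested, it also follows that no computable function of the game bounds the smallest window $B$ at which divergence occurs. Thus no checkable weakening of quasidominance can be necessary and sufficient for convergence under all fixed periods.

With eleven agents, undecidability needs only classical number theory. Solvability of $f=0$ in positive integers is undecidable for polynomials in nine variables [20]. Apply Theorem 2 with $h=f(a_3,\dots,a_{11})^2-1$.

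## VI. Examples

We illustrate Theorem 2 with $N=3$. The choice $h=b_3-2$ gives a game that diverges exactly when $p_2=2p_1$ and $p_1$ divides $p_3$.

Next take $h=s_1(a_3,b_3)$ and the periods $(7,14,p_3)$. Evaluating the sums gives the following outcomes, where C stands for convergent and D for divergent.

| $p_3 \bmod 7$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $h$ | 0 | 10 | 2 | −2 | 2 | −2 | −10 |
| outcome | C | C | C | D | C | D | D |

This is the game mentioned in the Introduction. Hickerson [15] proved that the graph of the classical Dedekind sum, viewed as a function of $a/b$, is dense in the plane. Hence, in this single game with $p_2=2p_1$, the convergent and the divergent ratios $p_3/p_1$ are both dense in $(0,\infty)$.

## VII. Conclusion

We studied the set of update periods for which gradient play converges with small steps. For two agents this set has a finite description. For three agents it can depend on arbitrary polynomial inequalities among Dedekind sums, and it is undecidable whether it contains all period vectors.

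Our games are specially constructed, and their action dimensions grow with $h$. By Lemma 1, such behavior can occur only where the averaged dynamics are marginal. Two questions remain open: what happens for two agents whose costs are convex but not strongly convex, and what happens when the agents may also choose their starting times.

## Appendix

### A. Proof of Theorem 2

**Step 1: Averaged gains.** The eigenvalue equation $-p_1DJx=\theta x$ reads $(\tau_j\theta+c)v=u$ at a node of agent $j$. Solving these equations within a stage gives its *averaged gain*:
$$\overline{[K,F]_j}=K(\theta)F(\tau_j\theta),\qquad \overline{M_j}=\frac{L(\theta)}{\tau_j\theta+\Lambda(\theta)},$$
where
$$\Lambda(\theta)=6+\frac{15}{\theta+2}-\frac{40}{\theta+3}=\frac{(1+2\theta)(1+3\theta)}{(\theta+2)(\theta+3)},\qquad\Lambda(\mathrm i)=\mathrm i.$$
The three last nodes of $M_j$ have characteristic polynomial $\tau_j\theta^3+(5\tau_j+6)\theta^2+(6\tau_j+5)\theta+1$. It is Hurwitz by Routh's test, since $(5\tau_j+6)(6\tau_j+5)>\tau_j$. The equations of every stage are therefore uniquely solvable when $\operatorname{Re}\theta\ge0$.

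Let $\bar P(\theta)$ be the value of a circuit $P$ at the averaged gains. In $\mathcal G(P)$, an eigenvector with $\operatorname{Re}\theta\ge0$ is determined by the common input $u$, which satisfies $u=(1-\bar P)u$. Thus
$$\theta\text{ is an eigenvalue of }-p_1DJ,\ \ \operatorname{Re}\theta\ge0\quad\Longrightarrow\quad\bar P(\theta)=0.\tag{5}$$

Call a circuit *silent* if $\bar P\equiv0$ for all periods. Letting $\theta\to\infty$ shows that a silent circuit has constant term $0$.

**Step 2: The exact characteristic equation.** Fix $p$. A node of agent $j$ satisfies
$$v_t=v_{p_j\lceil t/p_j\rceil},\qquad v_{(l+1)p_j}=(1-\eta c)v_{lp_j}+\eta u_{lp_j}.$$
Hence a filter $F$ of agent $j$ acts on the samples at times $lp_j$ by
$$(y^l)_l\ \longmapsto\ F\Big(\frac{y-1}{\eta}\Big)(y^l)_l.\tag{6}$$

Call a signal on $\mathbb Z$ *$\theta$-periodic* if $v_{t+T}=e^{\eta n\theta}v_t$. Consider a stage, or its part after the first filter, and let $J',D',\Phi'$ be its matrices. Drive it with a $\theta$-periodic input. A $\theta$-periodic response is determined by its initial state $\xi$, which solves
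$$\eta^{-1}\big(e^{\eta n\theta}I-\Phi'\big)\xi=r.$$
Here $r$ is linear in the input values on $[0,T)$ and polynomial in $\eta$.

The matrix on the left is analytic in $(\theta,\eta)$. At $\eta=0$ it equals $n(\theta I+p_1D'J')$, which is invertible at $\theta=\mathrm i$ by Step 1. So, for $\theta$ in a small closed disc $\Omega$ around $\mathrm i$ and for small $\eta$, the response exists, is unique, and is analytic in $(\theta,\eta)$. At $\eta=0$, the response to a constant input solves the equations of Step 1.

Now sample the input and output of a stage at the times $lp_1$. The sampled $\theta$-periodic signals have the basis
$$e_\beta=\big((e^{\eta\theta}\beta)^l\big)_l,\qquad\beta^n=1.$$
In this basis the stage acts by an analytic matrix $E(\theta,\eta)$. Its *exact gain* $g$ is the diagonal entry indexed by $\beta=1$. At $\eta=0$ this is the averaged gain. Write $P(g)$ for the value of a circuit at the exact gains.

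**Lemma 2.** There is an analytic function $\Delta(\theta,\eta)=P(g)+O(\eta^{m+1})$, with error uniform on $\Omega$, whose zeros in $\Omega$ are the exponents of $\mathcal G(P)$ in $\Omega$ for small $\eta>0$.

*Proof.* A number $\theta\in\Omega$ is an exponent exactly when (1) has a nonzero $\theta$-periodic solution. Such a solution is determined by the samples of the common input. These must form a fixed vector of the matrix $Q$ obtained by substituting the stage matrices into $1-P$. Conversely, each fixed vector gives a solution. Set $\Delta=\det(I-Q)$.

By (6), column $\beta$ of a stage matrix is a bounded vector times $K((e^{\eta\theta}\beta-1)/\eta)$, where $K$ is the first filter of the stage. Since $K$ vanishes to order at least $m+1$ at infinity, all columns with $\beta\ne1$ are $O(\eta^{m+1})$. If these columns are set to zero, then $Q$ has a single nonzero column, with diagonal entry $1-P(g)$. The determinant then equals $P(g)$. ∎

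**Step 3: The exact gains.**

**Lemma 3.** Let $\tau_j=a/b$ in lowest terms and $\epsilon=\eta\theta$. The exact gain of $[K,F]_j$ is
$$K\Big(\frac{e^\epsilon-1}{\eta}\Big)\sum_{y^b=e^\epsilon}\frac{(y^a-1)(y^b-1)}{ab\,(y-1)^2}\,F\Big(\frac{y^a-1}{\eta}\Big).\tag{7}$$

*Proof.* Apply the input $e_1$. The first filter contributes the factor in front of the sum, which we omit below. At its $l$-th update, agent $j$ reads
$$e^{\epsilon\lceil la/b\rceil}=\frac1b\sum_{y^b=e^\epsilon}(1+y+\dots+y^{b-1})\,y^{al}.$$
The equality holds because summation over $y$ retains only the power divisible by $b$. By (6), the filter $F$ multiplies the component $y^{al}$ by $F((y^a-1)/\eta)$.

At time $lp_1$, agent 1 reads this component as $y^{a\lceil lb/a\rceil}=e^{\epsilon l}y^{(-lb)\bmod a}$. Its coefficient on $e_1$ is the mean of $y^{(-lb)\bmod a}$ over $l$. Since $a$ and $b$ are coprime, this mean is $(1+y+\dots+y^{a-1})/a$. ∎

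From here until the end of Step 4, assume $p_2=2p_1$ and put $\theta=\mathrm i+\eta\zeta$. Error terms are for fixed $p$ and are uniform for bounded $\zeta$.

In (7), the root $y=e^{\epsilon/b}$ contributes $\kappa F(\sigma)$ to the sum, where
$$\sigma=\frac{e^{\epsilon\tau_j}-1}{\eta}=\mathrm i\tau_j+O(\eta),\qquad \kappa=1+\mathrm i\eta\,\frac{a+b-2}{2b}+O(\eta^2).\tag{8}$$
Both $\sigma$ and $\kappa$ are independent of $F$. The other roots are $y=e^{\epsilon/b}\alpha$ with $\alpha^a\ne1$. Since $y^b-1=\mathrm i\eta+O(\eta^2)$, they contribute $O(\eta^2)$ for every filter. For $F=F_k$, their total contribution is
$$\frac{\mathrm i\,\eta^{k+1}}{ab}\,S_{k-1}+O(\eta^{k+2}),\qquad S_k:=\sum_\alpha\frac1{(\alpha-1)^2(\alpha^a-1)^k}.\tag{9}$$

We have $(\alpha-1)^{-2}=(\operatorname{ct}(\alpha)-1)^2/4$ and $\operatorname{ct}(1/x)=-\operatorname{ct}(x)$. Pairing $\alpha$ with $\alpha^{-1}$ and using (2) gives
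$$s_k=2(-1)^{k+1}\sum_\alpha\frac1{(\alpha-1)^2}\Big(1+\frac2{\alpha^a-1}\Big)^{2k-1}.\tag{10}$$
Thus $s_k$ is a fixed integer combination of $S_0,\dots,S_{2k-1}$.

**Step 4: Computing with circuits.** A function $\varphi(p)$ is *realizable at order* $e\ge0$ if some circuit satisfies
$$P(g)=\eta^e\varphi(p)+O(\eta^{e+1})$$
for every $p$ with $p_2=2p_1$. If $e\ge1$, we also require the circuit to be silent. Products of realizable functions are realizable, with the orders added. Sums of functions of equal order are realizable at that order.

**Lemma 4.** For every Dedekind polynomial $h$, one can compute a circuit $H$ that realizes, at some order $e\ge1$, a real function $\hat h$ such that $0<|\hat h|<1$, and $\hat h>0$ exactly when $h\ge0$. The order $e$ does not depend on $m$.

*Proof.* Every leading coefficient below depends on $L$ and $\tilde L$ only through $L(\mathrm i)=\tilde L(\mathrm i)=1$. This gives the independence of $m$.

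*Order zero.* The stage $[L,F_1]_2$ realizes $1/(1+2\mathrm i)$. Hence every constant in $\mathbb Q(\mathrm i)$ is realizable at order $0$. For $j\ge3$, the stage $M_j$ realizes $1/(\mathrm i(1+\tau_j))$. So
$$\nu_j=\frac1{1+\tau_j}=\frac{b_j}{a_j+b_j}$$
is realizable at order $0$. Since $\nu_j(c+\mathrm i\tau_j)=c\nu_j+\mathrm i(1-\nu_j)$, so is $\nu_j^k/F_k(\mathrm i\tau_j)$.

*Order one.* For $j\ge2$, with $\tau_j=a/b$, consider the silent circuit
$$[L,F_1]_j\,\big[\tilde L,\tfrac1{\sigma+2}\big]_j-[L\tilde L,F_2]_j.$$
By (8), its value is $(1+O(\eta))(\kappa^2-\kappa)F_2(\sigma)+O(\eta^2)$. It therefore realizes
$$\mathrm iF_2(\mathrm i\tau_j)\,\frac{a+b-2}{2b}\tag{11}$$
at order $1$. For $j=2$ this is a nonzero constant in $\mathbb Q(\mathrm i)$. Thus every constant in $\mathbb Q(\mathrm i)$ is also realizable at order $1$. Multiplying by a circuit that realizes $1$ at order $1$ raises any order by one. The realizable functions consequently form a ring.

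Now fix $j\ge3$ and drop the index. By (11), the function $\nu^2(a+b-2)/b=\nu-2\nu^2/b$ is realizable. Hence so are
$$\delta=\frac{\nu^2}{b}=\frac b{(a+b)^2},\qquad \delta a=\nu(1-\nu),\qquad\delta b=\nu^2.\tag{12}$$

*Higher orders.* Put $G_k=[L,F_k]_j$. The identity $(F_k+F_{k+1})F_{k+2}=F_{k+1}^2$ shows that
$$(G_k+G_{k+1})G_{k+2}-G_{k+1}^2$$
is silent. In its exact value, the same identity cancels all terms that involve only the root $y=e^{\epsilon/b}$. By (9), the only remaining term of order below $k+2$ pairs the other roots in $G_k$ with $\kappa F_{k+2}(\sigma)$. So this circuit realizes $\mathrm iF_{k+2}(\mathrm i\tau)S_{k-1}/(ab)$ at order $k+1$. Multiplying by $-\mathrm i(\delta a)(\delta b)\nu^{k+2}/F_{k+2}(\mathrm i\tau)$ shows that
$$\delta^2\nu^{k+2}S_{k-1}\ \text{ is realizable for every }k\ge1.\tag{13}$$

*Normalization.* By (3), we can choose $e_1$ so that $(\prod_jb_j)^{e_1}h$ takes integer values. The Dedekind polynomial $\tilde h=2(\prod_jb_j)^{e_1}h+1$ never vanishes, and it is positive exactly when $h\ge0$. Let $W=\prod_{j\ge3}\delta_j\nu_j$, so that
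$$0<W\le\prod_{j\ge3}(a_j+b_j)^{-1}\le\tfrac12.$$
By (10), (12), and (13), the function $\hat h=W^{e_2}\tilde h$ is realizable for every sufficiently large $e_2$. By (3), a computable choice of $e_2$ also gives $|\hat h|<1$ for all $p$. ∎

Fix $m$ to be the order in Lemma 4. Let $Z=[L,\psi]_2$ and $\gamma=-L'(\mathrm i)$. By (4), $\gamma$ is a positive rational number and $\psi'(2\mathrm i)=-2/5$. Lemma 3 with $a=2$ and $b=1$ gives
$$Z(g)=L\Big(\frac{e^\epsilon-1}\eta\Big)\,\frac{e^\epsilon+1}2\,\psi\Big(\frac{e^{2\epsilon}-1}\eta\Big)
=1-\eta\Big[\gamma\big(\zeta-\tfrac12\big)-\tfrac{\mathrm i}2+\tfrac45(\zeta-1)\Big]+O(\eta^2).$$
Let $U$ and $V$ realize the constants $1$ and $\frac95+\frac{\gamma+\mathrm i}2$, respectively, at order $1$. With $A=\gamma+\frac45>0$, we obtain
$$(1-Z+V)(g)=\eta(A\zeta+1)+O(\eta^2).\tag{14}$$

**Step 5: Location of the exponents.** The required game is $\mathcal G(P)$ with
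$$P=(1-Z+V)^m-U^m+H.$$
Since $U$, $V$, and $H$ are silent, $P$ has constant term $1$, and for all periods
$$\bar P(\theta)=\big(1-L(\theta)\psi(\tau_2\theta)\big)^m.$$
By (4), this vanishes in the closed right half-plane only if $\tau_2=2$ and $\theta=\pm\mathrm i$.

If $p_2\ne2p_1$, then (5) and Lemma 1 show that $p$ is convergent. In particular $J$ is nonsingular, so Assumption 1 holds.

Let $p_2=2p_1$. By (5) and Lemma 1, every exponent tends either to a point in the open left half-plane or to $\pm\mathrm i$. By conjugation, it suffices to locate those near $\mathrm i$.

The function $1-L(\theta)\psi(2\theta)$ has derivative $A\neq0$ at $\mathrm i$. So $\Delta(\cdot,0)=\bar P$ has a zero of order exactly $m$ there. After shrinking $\Omega$, Rouché's theorem shows that $\Delta(\cdot,\eta)$ has exactly $m$ zeros in $\Omega$ for small $\eta$. By Lemma 2, Lemma 4, and (14),
$$\eta^{-m}\Delta(\mathrm i+\eta\zeta,\eta)\longrightarrow(A\zeta+1)^m-1+\hat h(p)$$
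locally uniformly in $\zeta$. By Hurwitz's theorem, these $m$ zeros are $\mathrm i+\eta(\zeta_l+o(1))$, where $\zeta_1,\dots,\zeta_m$ solve
$$(A\zeta+1)^m=1-\hat h(p).$$

If $h(p)\ge0$, then $|A\zeta_l+1|<1$, and so $\operatorname{Re}\zeta_l<0$, for every $l$. Hence $p$ is convergent. If $h(p)<0$, then $1-\hat h(p)>1$, so one $\zeta_l$ is real and positive. Hence $p$ is divergent. ∎

### B. Proof of Theorem 3

Fix $r=d+2$. Given $c=(c_0,\dots,c_{r-1})$, define
$$q_{-1}=0,\qquad q_0=1,\qquad q_{l+1}=c_lq_l-q_{l-1},$$
and set
$$R(x)=\sum_{l=0}^{r-1}\operatorname{ct}(x^{q_l})\operatorname{ct}(x^{q_{l+1}}).$$
Let $R_0,R_1,\dots$ be the Laurent coefficients of $R(e^t)$ at $t=0$, where $x^{q}$ is read as $e^{qt}$. Each is a Laurent polynomial in $q_1,\dots,q_r$ with rational coefficients.

We first express these coefficients through the Dedekind sums of one fraction. Let $q'_l$ satisfy the same recurrence, with $q'_{-1}=-1$ and $q'_0=0$.

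**Lemma 5.** If all $c_l$ are integers with $c_l\ge2$, then $a=q'_r$ and $b=q_r$ are coprime positive integers, and
$$R(x)=r+\frac ab\big(\operatorname{ct}(x)^2-1\big)+\frac1b\sum_\alpha\operatorname{ct}(\alpha)\operatorname{ct}(x\alpha^{-a}).\tag{15}$$
Consequently, $bR_k$ is a rational linear form in $a$, $b$, and finitely many $s_l(a,b)$. This form is computable and depends only on $k$ and $r$.

*Proof.* The $q_l$ are increasing, and induction gives $q'_{l+1}q_l-q'_lq_{l+1}=1$. Hence consecutive $q_l$ are coprime, and
$$aq_{r-1}\equiv1\pmod b,\qquad \sum_{l=0}^{r-1}\frac1{q_lq_{l+1}}=\frac ab.$$
We compare the poles of the two sides of (15).

Let $\beta\ne1$ satisfy $\beta^{q_l}=1$ for some $0<l<r$. This cannot hold for two consecutive indices. The terms containing $\operatorname{ct}(x^{q_l})$ add up to
$$\operatorname{ct}(x^{q_l})\big[\operatorname{ct}(x^{q_{l-1}})+\operatorname{ct}(x^{q_{l+1}})\big].$$
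The bracket vanishes at $\beta$, because $\beta^{q_{l+1}}=\beta^{-q_{l-1}}$. So these terms contribute no pole.

The only poles of $R$ other than $1$ therefore come from $\operatorname{ct}(x^b)$. At $\beta=\alpha^a$ we have $\beta^{q_{r-1}}=\alpha$, so the principal part is that of $b^{-1}\operatorname{ct}(\alpha)\operatorname{ct}(x/\beta)$. This agrees with the right side.

Near $x=1$, put $x=e^t$. Both sides are even in $t$, with leading term $4a/(bt^2)$. Finally, both sides tend to $r$ as $x\to\infty$, since $\sum_\alpha\operatorname{ct}(\alpha)=0$. Their difference is a rational function without poles that vanishes at infinity. This proves (15).

The function $w(t)=\operatorname{ct}(e^t\alpha^{-a})$ satisfies $w'=(1-w^2)/2$ and $w(0)=-\operatorname{ct}(\alpha^a)$. Its Taylor coefficients are thus fixed rational polynomials in $\operatorname{ct}(\alpha^a)$. After multiplication by $\operatorname{ct}(\alpha)$ and summation, the even powers cancel and the odd powers give the sums (2). ∎

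We next recover the partial quotients from these coefficients.

**Lemma 6.** With $c$ indeterminate, $\mathbb Q(R_0,R_1,\dots)=\mathbb Q(c_0,\dots,c_{r-1})$.

*Proof.* The right side equals $\mathbb Q(q_1,\dots,q_r)$. Give $q_1,\dots,q_r$ algebraically independent complex values. A complex number fixed by every automorphism of $\mathbb C$ over a subfield belongs to that subfield. It therefore suffices to show that an automorphism fixing all $R_k$ fixes all $q_l$.

Let $\tilde q_l$ be the image of $q_l$ under such an automorphism. The tuples $q$ and $\tilde q$ define the same meromorphic function $R(e^t)$, since the Laurent expansions agree. Each tuple, including its entry $q_0=\tilde q_0=1$, is linearly independent over $\mathbb Q$.

Consider a nonzero point $t$ of $(2\pi\mathrm i/q_l)\mathbb Z$. Only the factor $\operatorname{ct}(e^{q_lt})$ is singular there. For $0<l<r$, it multiplies $\operatorname{ct}(e^{q_{l-1}t})+\operatorname{ct}(e^{q_{l+1}t})$, which vanishes only if $e^{(q_{l-1}+q_{l+1})t}=1$. For $l=0$ or $l=r$, it multiplies a single neighboring factor $\operatorname{ct}(e^{q_{l\pm1}t})$, which vanishes only if $e^{q_{l\pm1}t}=-1$. Linear independence excludes both possibilities.

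The nonzero poles are thus exactly the nonzero points of the groups $(2\pi\mathrm i/q_l)\mathbb Z$. These groups lie on distinct $\mathbb Q$-lines, so the poles determine them. Therefore $\tilde q_l=\varepsilon_lq_{\varpi(l)}$ for a permutation $\varpi$ and signs $\varepsilon_l$, with $\varpi(0)=0$ and $\varepsilon_0=1$.

Exponentials with distinct exponents are linearly independent. Hence the functions $e^{q_lt}$, and with them the functions $w_l=\operatorname{ct}(e^{q_lt})$, are algebraically independent over $\mathbb C$. It follows that
$$\sum_l\varepsilon_l\varepsilon_{l+1}w_{\varpi(l)}w_{\varpi(l+1)}=\sum_lw_lw_{l+1}$$
is a polynomial identity. So $\varpi$ is an automorphism of the path $0,1,\dots,r$ that fixes $0$, and it must be the identity. Comparing coefficients then gives $\varepsilon_l=1$ for all $l$. ∎

We now complete the reduction. By Lemma 6, there are integer polynomials $P_*,P_0,\dots,P_{r-1}$ in finitely many $R_k$ such that
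$$P_l=c_lP_*,\qquad P_*\not\equiv0,$$
as functions of $c$. They can be found by enumeration, because each candidate identity can be checked.

Write $P_*$ as a nonzero polynomial $\Pi(c)$ divided by a monomial in the $q_l$. Choose a vector $v$ of positive integers at which the top homogeneous part of $\Pi$ does not vanish. Define
$$Y_l=v_0P_{l+1}-v_{l+1}P_0,\qquad l=0,\dots,d.$$
Substitute the expressions of Lemma 5 for the $R_k$. Then multiply all $Y_l$ by a common positive integer and a common power of $b$. By (3), we can make them integer-valued Dedekind polynomials. They are now defined for every fraction $p_3/p_1=a/b$, whatever the length of its continued fraction.

We claim that every $z\in\mathbb Z^{d+1}$ occurs as $(Y_0,\dots,Y_d)$ up to a nonzero factor. Take $c=(0,z_0,\dots,z_d)+\lambda v$ for a large integer $\lambda$. Then all $c_l\ge2$, and $\Pi(c)\ne0$ by the choice of $v$. Moreover, $v_0c_{l+1}-v_{l+1}c_0=v_0z_l$. At the fraction $a/b$ of Lemma 5, the vector $Y$ is therefore a nonzero multiple of $z$, as claimed.

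Let $f^{\mathrm h}(z_0,\dots,z_d)$ be the homogenization of $f$, and set
$$h=\big(2f^{\mathrm h}(Y_0,\dots,Y_d)^2-1\big)\,Y_0^2 .$$
Since the $Y_l$ take integer values, $h<0$ holds exactly when $Y_0\ne0$ and $f^{\mathrm h}(Y)=0$. In that case $(Y_1/Y_0,\dots,Y_d/Y_0)$ is a rational zero of $f$.

Conversely, a rational zero of $f$ gives an integer vector $z$ with $z_0\ne0$ and $f^{\mathrm h}(z)=0$. By the claim, $h<0$ at some period vector $(b,2b,a)$.

Theorem 2 with $N=3$ now supplies the required game, and undecidability follows from [17]. ∎
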